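\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\mainmatter
\title{On the Global Convergence of Stochastic Gradient Descent with Robust Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Convergence of SGD with Robust Losses}
\institute{}
\maketitle

\begin{abstract}
Bounded losses protect Stochastic Gradient Descent (SGD) from noisy labels, but they make the objective nonconvex. Han, Tsang and Chen gave an $\OO(1/T)$ rate towards a \emph{local} minimum, assuming local strong convexity and that no update increases the objective. In this paper, we prove convergence to the \emph{global} minimum for a family of losses that contains their two examples. On every dataset, $T$ steps of plain SGD end within $\OO(1/T)$ of the optimal value with probability at least inverse polynomial in $T$. The degree is of order $1/\lambda$ for a small regularization parameter $\lambda$, and this order is optimal for our learning rates. Resetting the learning rate and keeping the best result therefore gives a polynomial global rate with no assumption on the landscape. If the objective is strongly convex near a global minimum, the rate is $\OO(1/T)$, and it becomes $\widetilde{\OO}(T^{-2}+n^2T^{-3})$ when the $n$ instances are reshuffled. No constant depends on $n$ or on the dimension.
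\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) is the usual way to train a linear classifier on a large dataset, because one update reads only one instance \cite{pegasos}. Large datasets often contain wrong labels, and convex losses can be misled by them \cite{long}. Han, Tsang and Chen \cite{han} therefore proposed to run SGD on bounded smooth losses, in particular Smooth Ramp Loss and Reversed Gompertz Loss. Their main theorem states that $G(\w^{(T)})-G(\ws)=\OO(1/T)$, where $G$ is the regularized objective and $\ws$ is a local minimum. It assumes strong convexity and smoothness on a ball around $\ws$, and that $G(\w^{(t)})$ never increases.

However, this theorem does not say that SGD enters the ball, or that $\ws$ is a good classifier. A bounded loss almost ignores the instances that are badly misclassified, and a local minimum may ignore the correctly labeled ones. Moreover, the distribution-free noise tolerance of such losses is a property of their global minima \cite{ghosh}. This raises a question: can SGD find the global minimum on an arbitrary dataset, using no randomness except its own sampling?

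Our idea is to bias the sampling, in the analysis only. Fix a global minimum $\ws$. At the point $\w$, draw each instance with probability proportional to the slope of its loss at $\ws$ divided by the slope at $\w$. The mean loss gradient is then always parallel to $\ws$, and the way a robust loss down-weights distant instances drives the iterates to $\ws$ itself. Unbiased SGD imitates a bounded number of these steps with a probability that does not depend on the data. Near $\ws$, only $\OO(1/\lambda)$ directions can be flat, and we compute the probability of staying on course in these directions. Our contributions are the following.
\begin{enumerate}
\item We show that one run of SGD attains the $\OO(1/T)$ bound at the global minimum with inverse polynomial probability, on every dataset and for every $\lambda>0$. Local strong convexity, monotone updates and a good initial point are not needed. We also show that the exponent has the optimal order.
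\item We turn this into global rates in expectation by resetting the learning rate. The rate is polynomial in general. Under the local strong convexity assumed in \cite{han}, it is $\OO(1/T)$, or $\widetilde{\OO}(T^{-2}+n^2T^{-3})$ with reshuffling.
\item We deduce that SGD trained on noisy labels nearly minimizes the objective of the clean labels.
\end{enumerate}

\section{Related Works}
First, our work concerns convergence rates of SGD. For strongly convex objectives, independent sampling gives $\OO(1/T)$ \cite{rakhlin}. For reshuffling, Li \cite{li} proves $\widetilde{\OO}(T^{-2}+n^2T^{-3})$ with nonconvex components, which matches the constant-step lower bound of Safran and Shamir \cite{safran}. However, the average must be strongly convex on the whole space. For nonconvex objectives, convergence to a critical point \cite{lmq}, avoidance of strict saddles \cite{mhkc,qiu} and rates near a minimum \cite{mhkc,fehrman} are known. Fehrman et al.\ \cite{fehrman} reach global minima by many random initializations, at a cost governed by the volume of the basin. That volume can be exponentially small in the dimension.

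Second, our work concerns global optimization. Langevin methods \cite{raginsky,muzellec} inject Gaussian noise. Azizian et al.\ \cite{azizian} study constant-step SGD with nondegenerate noise, and find that leaving spurious minima takes time exponential in the inverse learning rate. For halfspaces with a Lipschitz nonconvex loss and a norm constraint, Zhang et al.\ \cite{zhang} reach accuracy $\epsilon$ with $\exp(\widetilde{\OO}(\epsilon^{-2}))$ specially designed initializations. This is the closest distribution-free result for local search that we know. Polynomial dependence on $1/\epsilon$ is available by other means, such as kernel predictors that are no longer linear \cite{sss}, or exhaustive search over the few concave directions of a quadratic \cite{vavasis}. We know of no earlier dimension-free polynomial rate to the global minimum for SGD itself on these losses.

Finally, our work concerns noisy labels. Ghosh et al.\ \cite{ghosh} show that the global minima of symmetric losses tolerate uniform label noise. Gradient methods are known to succeed on related nonconvex losses under distributional assumptions \cite{mei,dktz}. We make no such assumption.

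Several of our tools are classical. Stochastic approximation converges to an attainable attractor with positive probability \cite{benaim}; our task is to prove attainability, uniformly in the data. The matrix $K_0$ of Lemma~\ref{lem:form} is the minimum-energy stabilizer of linear control \cite{kwakernaak}, and our exponent is analogous to the rate of escape from a hyperbolic equilibrium \cite{kifer}. Daneshmand et al.\ \cite{daneshmand} used a bound on $r''/r'$ to relate curvature to gradient noise for halfspaces. Lemma~\ref{lem:form} builds on that idea in the presence of a regularizer. Learning-rate resets appear in \cite{sgdr}, and restarts of unequal lengths in \cite{luby}.

\section{Robust Losses for Globally Convergent Stochastic Gradient Descent}
In this section, we fix the notation and define the family of losses and the algorithm. We then state the convergence and robustness results. All proofs are in the supplementary materials at the end of the paper.

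\subsection{Notations and Definitions}
A \emph{dataset} is a list $\{\mathbf{x}_i,y_i\}_{i=1}^n$ with $\mathbf{x}_i\in\mathbb{R}^d$, $\nm{\mathbf{x}_i}\le1$ and $y_i\in\{-1,+1\}$, where $n$ and $d$ are arbitrary. An intercept is treated as a constant feature. With $\ba_i=y_i\mathbf{x}_i$, a loss $r$ and $\lambda>0$, the objective is
\[
G(\w)=\frac1n\sum_{i=1}^n g_i(\w),\qquad g_i(\w)=r(\ip{\ba_i}{\w})+\frac\lambda2\nm{\w}^2 .
\]
For a parameter $\nu>0$, SGD draws independent uniform indices $i_t$ and sets
\begin{equation}\label{eq:sgd}
\w^{(t)}=\w^{(t-1)}-\eta_t\nabla g_{i_t}(\w^{(t-1)}),\qquad \eta_t=\frac1{\lambda+\nu t}.
\end{equation}
The choice $\nu=\lambda$ is the learning rate of Pegasos \cite{pegasos}, shifted by one step. We write $x_+=\max(x,0)$.

\begin{definition}\textbf{(Augmented Restricted Strong Convexity (ARSC) \cite{han})}
ARSC holds at a local minimum $\ws$ with parameter $\alpha>0$ if $G$ is $\alpha$-strongly convex on some ball centered at $\ws$.
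\end{definition}
We only use its consequence $\nabla^2G(\ws)\succeq\alpha I$, so the radius of the ball plays no role.

\begin{definition}\textbf{(Flatness exponent)}
Let $\ws$ be a critical point of $G$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\nabla^2G(\ws)$. Its flatness exponent is
\[
\kappa(\ws)=\sum_{j=1}^d\Big(\frac12-\frac{\mu_j}{\nu}\Big)_+ .
\]
\end{definition}

\subsection{A Family of Admissible Losses}
\begin{definition}\label{def:loss}
A loss $r\in C^3(\mathbb{R})$ is admissible if it meets three conditions:
\begin{enumerate}
\item Smoothness condition: $r'$, $r''$ and $r'''$ are bounded.
\item Decreasing condition: $r'(z)<0$ for every $z$.
\item Down-weighting condition: $\sigma:=\inf_z\big(1-z\,r''(z)/r'(z)\big)>0$.
\end{enumerate}
\end{definition}

\begin{remark}
Taking $z=0$ shows that $\sigma\le1$. Condition 3 makes the weight $|r'(z)/z|$ decrease as $z$ moves away from $0$, in the spirit of the robustness analysis of \cite{han}. It cannot be dropped. Suppose that $1-zr''(z)/r'(z)<0$ at some $z>0$. Then $|r'(z)|/z$ increases there, although it tends to $0$ at infinity, so it takes some value $\lambda$ twice on $(0,\infty)$. For $n=d=1$ and $\ba_1=1$, the objective then has two critical points. SGD is deterministic in this case, so the conclusion of Theorem~\ref{thm:run}(a) below fails at one of them.
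\end{remark}

Both losses of \cite{han} belong to the family. The first is Smooth Ramp Loss, $r(z)=(1-s^*)/(1+e^{\alpha_{s^*}(z+\beta_{s^*})})$ with $s^*<1$ and $\alpha_{s^*}>0$. It satisfies
\[
1-\frac{zr''(z)}{r'(z)}=1+\alpha_{s^*}z\tanh\frac{\alpha_{s^*}(z+\beta_{s^*})}2\ge1-\frac{(\alpha_{s^*}\beta_{s^*})^2}8 ,
\]
because $|\tanh x|\le|x|$ and $z(z+\beta_{s^*})\ge-\beta_{s^*}^2/4$. So it is admissible when $|\alpha_{s^*}\beta_{s^*}|<2\sqrt2$. All three parameter settings used in \cite{han} have $\sigma>0.92$.

The second is Reversed Gompertz Loss, $r(z)=\exp(-e^{c^*z})$ with $c^*>0$. Here $1-zr''(z)/r'(z)=1+c^*z(e^{c^*z}-1)$, so $\sigma=1$.

For an admissible loss, we put
\[
B=\sup|r'|,\quad \Gamma=\sup(-r'')_+,\quad L=\lambda+\sup|r''|,\quad R=B/\lambda,
\]
and $\W=\{\w:\nm{\w}\le R\}$. The ball $\W$ contains every critical point, and an update with learning rate at most $1/\lambda$ maps it into itself. On $\W$ we have $\nm{\nabla g_i}\le2B$. At every critical point $\ws$,
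\begin{equation}\label{eq:basic}
|G(\w)-G(\ws)|\le\frac L2\nm{\w-\ws}^2,\qquad \sum_{j}(\lambda-\mu_j)_+\le\Gamma .
\end{equation}
For the second bound, sum $\lambda-\mu_j=-\frac1n\sum_i r''(\ip{\ba_i}{\ws})\ip{\ba_i}{\bv_j}^2$ over orthonormal eigenvectors $\bv_j$ with $\mu_j<\lambda$. At a local minimum all $\mu_j$ are nonnegative, so for $\nu\le2\lambda$ we obtain the dimension-free bound
\begin{equation}\label{eq:kbar}
\kappa(\ws)\le\sum_j\frac{(\lambda-\mu_j)_+}{2\lambda}\le\bar\kappa:=\frac{\Gamma}{2\lambda}.
\end{equation}

Algorithm~\ref{alg} divides a budget of $T\ge3$ updates into $N$ cycles and resets the learning rate at the start of each. It also evaluates $G$ once per cycle. There are three options.
\begin{itemize}
\item \textbf{Option A} (parameter $\varepsilon>0$): $T_k=T_0:=\lfloor T^{1/(1+\bar\kappa+\varepsilon)}\rfloor$ and $N=\lfloor T/T_0\rfloor$.
\item \textbf{Option B}: $T_k=\lfloor T/(2k^2)\rfloor$ and $N=\lceil\log^2T\rceil$.
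\item \textbf{Option C} (parameters $m,\alpha$): $T_k=m$ and $N=\lceil\log^2T\rceil$. Each cycle ends with $E=\lfloor T/(2nN)\rfloor$ reshuffled epochs.
\end{itemize}

\begin{algorithm}[t]
\caption{SGD with Robust Losses and Learning-Rate Resets}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the dataset, $r$, $\lambda$, $\nu$, the budget $T$, and option A, B or C
\STATE \textbf{Initialize:} $\w=\mathbf{0}$
\FOR{$k=1,\dots,N$}
\STATE \textbf{Update:} starting from the current $\w$, run \eqref{eq:sgd} for $t=1,\dots,T_k$
\STATE \textbf{Option C only:} make $E$ further passes over the data, each in a fresh uniformly random order, with learning rate $8\log(nE)/(\alpha nE)$
\STATE \textbf{Record:} $\tilde\w^{(k)}=\w$
\ENDFOR
\STATE \textbf{Output:} the recorded point $\hat\w$ with the smallest value of $G$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
From now on, $r$ is admissible, $\lambda>0$ and $0<\nu<2\sigma\lambda$. The choice $\nu=\lambda$ is allowed for both losses with the settings of \cite{han}. We first describe a single run.

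\begin{theorem}\label{thm:run}
The following hold for every dataset, every $\w^{(0)}\in\W$, every critical point $\ws$ of $G$ and every $T\ge1$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there are $C,p>0$, depending only on $(r,\lambda,\nu,\varepsilon)$, such that
\[
\PP\Big(\nm{\w^{(T)}-\ws}^2\le\frac CT\Big)\ge p\,T^{-\kappa(\ws)-\varepsilon}.
\]
In particular, by \eqref{eq:basic} and \eqref{eq:kbar},
\[
\PP\Big(G(\w^{(T)})-\min G\le\frac{LC}{2T}\Big)\ge p\,T^{-\Gamma/(2\lambda)-\varepsilon}.
\]
\item[(b)] If ARSC holds at $\ws$ with $\alpha>\nu/2$, then $\PP(\nm{\w^{(T)}-\ws}^2\le C/T)\ge p$, where $C,p>0$ depend only on $(r,\lambda,\nu,\alpha)$.
\end{enumerate}
\end{theorem}

Part (b) also applies to poor local minima. When one of them satisfies its hypothesis, a single run fails with probability bounded away from zero, however long it is. Resets remove this failure.

\begin{theorem}\label{thm:main}
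On every dataset, the output of Algorithm~\ref{alg} after at most $T$ updates satisfies the following.
\begin{enumerate}
\item[(a)] With option A and no further assumption,
\[
\E\big[G(\hat\w)\big]-\min G\le C\,T^{-1/(1+\bar\kappa+\varepsilon)}.
\]
\item[(b)] With option B, at every local minimum $\ws$ where ARSC holds with $\alpha>\nu/2$,
\[
\E\big[G(\hat\w)\big]-G(\ws)\le C/T.
\]
\item[(c)] With option C and a suitable $m$, at every local minimum $\ws$ where ARSC holds with parameter $\alpha$, if $n\ge2$ and $T\ge Cn\log^3T$,
\[
\E\big[G(\hat\w)\big]-G(\ws)\le C\Big(\frac1{T^2}+\frac{n^2}{T^3}\Big)\log^{10}T.
\]
\end{enumerate}
In (a), $C$ depends only on $(r,\lambda,\nu,\varepsilon)$. In (b) and (c), $C$ and $m$ depend only on $(r,\lambda,\nu,\alpha)$.
\end{theorem}

Part (b) has the rate and the curvature assumption of \cite[Theorem 1]{han}. It does not assume monotone updates, it starts from $\mathbf{0}$, and $\ws$ may be the global minimum. Part (c) attains the rate of \cite{li}, up to logarithms, although $G$ may have any number of other local minima and saddles. When $n$ exceeds a constant, option C can be run entirely without replacement (Remark~\ref{rem:wor}).

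\begin{remark}
The price of global optimality is the dependence on $\lambda$. The constant $1/p$ produced by our proof is at least exponential in $1/\lambda$, and it enters the constants of Theorem~\ref{thm:main}. These results give rates for fixed $\lambda$, uniformly over datasets. They do not give practical budgets for very small $\lambda$.
\end{remark}

\subsection{Robustness Analysis}
The bound of Theorem~\ref{thm:main}(a) is the same for all datasets, so noisy labels cannot make it worse. We call this bound $\epsilon_T$. Let $G^\circ_\lambda$ be the objective of the clean dataset with regularization parameter $\lambda$, and let $\hat\w$ be computed by option A from the noisy dataset. Part (b) below transfers the noise tolerance of global minima \cite{ghosh} to the output of SGD.

\begin{theorem}\label{thm:robust}
\begin{enumerate}
\item[(a)] If $0\le r\le r_{\max}$ and at most $\rho n$ instances are changed arbitrarily, then
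$\E[G^\circ_\lambda(\hat\w)]-\min G^\circ_\lambda\le\epsilon_T+2\rho\, r_{\max}$.
\item[(b)] Suppose that $r(z)+r(-z)$ is constant, as for Smooth Ramp Loss with $\beta_{s^*}=0$. If the labels are flipped independently with probability $\rho<1/2$, then for $\lambda'=\lambda/(1-2\rho)$,
\[
\E\big[G^\circ_{\lambda'}(\hat\w)\big]-\min G^\circ_{\lambda'}\le\frac1{1-2\rho}\Big(\epsilon_T+\frac{2B^2}{\lambda\sqrt n}\Big).
\]
\end{enumerate}
\end{theorem}

\section{Hard Instances}
Our bounds concern the worst case, so we test them on constructed datasets instead of benchmarks. The next result shows that the flatness exponent can be exact, and that no choice of $\nu$ in our range avoids the order $1/\lambda$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Fix a dataset and a critical point $\ws$ with $\mu_j<\nu/2$ for all $j$. For every $C>0$ and $\w^{(0)}\in\W$, as $T\to\infty$,
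\[
\PP\big(\nm{\w^{(T)}-\ws}^2\le C/T\big)\le T^{-\kappa(\ws)+o(1)}.
\]
\item[(b)] Let $r$ be an admissible Smooth Ramp Loss or a Reversed Gompertz Loss. There is $c>0$, depending only on $r$, such that for all $\lambda\le c$ and $\nu\in(0,2\sigma\lambda)$ some dataset satisfies, for every $C>0$ and $\w^{(0)}\in\W$,
\[
\PP\big(G(\w^{(T)})-\min G\le C/T\big)\le T^{-c/\lambda+o(1)}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusions}
This paper shows that the sampling noise of SGD suffices to find the global minimum of a regularized robust loss. With learning-rate resets, the rate is polynomial on every dataset. Under local strong convexity at the optimum, it matches the rates known for strongly convex problems, up to logarithms in the reshuffled case. Our lower bound covers only the learning rates \eqref{eq:sgd}. It remains open whether another schedule gives a global rate whose exponent does not depend on $\lambda$.

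\appendix
\section{Supplementary Materials}
Fix a critical point $\ws$. We write
\[
\omega=-r',\qquad \psi=-\omega'/\omega,\qquad \Psi=\max_{|z|\le R}|\psi(z)|,\qquad z_i=\ip{\ba_i}{\ws}.
\]
Then $\omega>0$, $r''=\psi\omega$, and
\begin{equation}\label{eq:crit}
1+z\psi(z)\ge\sigma\ \text{ for all }z,\qquad \lambda\ws=\frac1n\sum_i\omega(z_i)\ba_i .
\end{equation}
Let $H=\nabla^2G(\ws)$ and $A=\frac1n\sum_i\nabla g_i(\ws)\nabla g_i(\ws)^\top$. The matrix $A$ is the covariance of the vectors $\omega(z_i)\ba_i$, so $\nm A\le\tr A\le B^2$. The Hessians of the $g_i$ have norm at most $L$ and Lipschitz constant at most $\sup|r'''|$. We call a constant \emph{uniform} if it does not depend on the dataset (including $n$ and $d$), on $\ws$, on $\w^{(0)}$ or on $T$.

\subsection{Three Lemmas}
The first lemma brings the iterates close to $\ws$.

\begin{lemma}\label{lem:steer}
For every $\delta>0$ there is $t_0=t_0(r,\lambda,\nu,\delta)$ such that
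\[
\PP\big(\nm{\w^{(t)}-\ws}\le\delta\big)\ge\tfrac12e^{-4\Psi Rt}\qquad\text{for all }t\ge t_0\text{ and }\w^{(0)}\in\W .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: biased sampling.} Define
\[
S(\w)=\Big(\frac1n\sum_i\frac{\omega(z_i)}{\omega(\ip{\ba_i}{\w})}\Big)^{-1},\qquad
q_i(\w)=\frac{S(\w)}n\,\frac{\omega(z_i)}{\omega(\ip{\ba_i}{\w})}.
\]
The $q_i$ sum to one. For $\w\in\W$, each ratio $\omega(z_i)/\omega(\ip{\ba_i}{\w})$ lies in $[e^{-2\Psi R},e^{2\Psi R}]$, so $q_i(\w)\le e^{4\Psi R}/n$. Let $\QQ$ be the law of \eqref{eq:sgd} when $i_t$ is drawn from $q(\w^{(t-1)})$. On events determined by $i_1,\dots,i_t$, we have $\PP\ge e^{-4\Psi Rt}\,\QQ$. By Markov's inequality, it suffices to prove that $\E_\QQ\nm{\w^{(t)}-\ws}\to0$ uniformly.

By \eqref{eq:crit},
\begin{equation}\label{eq:mean}
\sum_iq_i(\w)\,\omega(\ip{\ba_i}{\w})\,\ba_i=\lambda S(\w)\ws .
\end{equation}
The left side has norm at most $B$, so $S(\w)\ws\in\W$. Since $\nm{\nabla\log S}\le\Psi$ on $\W$, the map $\w\mapsto S(\w)\ws$ is $\Psi R$-Lipschitz on $\W$.

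\emph{Step 2: the drift along the ray through $\ws$.} Let $M\ge1$ be the maximum of $\omega(z)/\omega(sz)$ over $|z|\le R$ and $0\le s\le1$. We claim that
\begin{equation}\label{eq:ray}
(s-1)\big(S(s\ws)-s\big)\le-\frac{\sigma}{2M}(s-1)^2\qquad(s\ge0).
\end{equation}
For $s>0$, the logarithmic derivative of $s^{1-\sigma}/\omega(sz)$ in $s$ is $(1-\sigma+sz\psi(sz))/s\ge0$. So $s^{1-\sigma}/S(s\ws)$ is nondecreasing, and it equals $1$ at $s=1$. There are three cases.
\begin{itemize}
\item If $s\ge1$, then $S(s\ws)-s\le s^{1-\sigma}-s\le-\sigma(s-1)$.
\item If $\frac1{2M}\le s\le1$, then $S(s\ws)-s\ge s^{1-\sigma}(1-s^\sigma)\ge\frac{\sigma}{2M}(1-s)$.
\item If $0\le s\le\frac1{2M}$, then $S(s\ws)\ge\frac1M$, so $S(s\ws)-s\ge\frac1{2M}$.
\end{itemize}
This proves \eqref{eq:ray}.

\emph{Step 3: convergence under $\QQ$.} Set $s_0=0$ and
\[
s_t=(1-\lambda\eta_t)s_{t-1}+\lambda\eta_tS(\w^{(t-1)}),\qquad \bu_t=\w^{(t)}-s_t\ws,\qquad \bv_t=(s_t-1)\ws .
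\]
Then $\w^{(t)}-\ws=\bu_t+\bv_t$. By induction, $s_t\ge0$ and $s_t\ws\in\W$. By \eqref{eq:mean}, $\bu_t-(1-\lambda\eta_t)\bu_{t-1}$ is $\eta_t$ times the difference between $\omega(\ip{\ba_{i_t}}{\w^{(t-1)}})\ba_{i_t}$ and its conditional mean under $\QQ$. Hence
\[
\E_\QQ\nm{\bu_t}^2\le(1-\lambda\eta_t)\,\E_\QQ\nm{\bu_{t-1}}^2+B^2\eta_t^2 .
\]
Next, $\bv_t=\bv_{t-1}+\lambda\eta_t(S(\w^{(t-1)})-s_{t-1})\ws$. Both $\bv_{t-1}$ and $(S(\w^{(t-1)})-s_{t-1})\ws$ have norm at most $R$, since each is a difference of two nonnegative multiples of $\ws$ in $\W$. We expand the square, replace $S(\w^{(t-1)})$ by $S(s_{t-1}\ws)$ in the cross term using the Lipschitz bound, and apply \eqref{eq:ray}:
\[
\nm{\bv_t}^2\le\Big(1-\frac{\sigma\lambda}{M}\eta_t\Big)\nm{\bv_{t-1}}^2+2\Psi BR\,\eta_t\nm{\bu_{t-1}}+B^2\eta_t^2 .
\]
A sequence with $b_t=(1-c\eta_t)b_{t-1}+o(\eta_t)$ and $0<c\le\lambda$ tends to zero, because $\sum_t\eta_t=\infty$. Since $\nm{\bu_0},\nm{\bv_0}\le R$, first $\E_\QQ\nm{\bu_t}^2$ and then $\E_\QQ\nm{\bv_t}^2$ are bounded by null sequences that depend only on $(r,\lambda,\nu)$. \qed
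\end{proof}

The second lemma shows that the sampling noise acts on all flat directions, with a strength that does not depend on the data.

\begin{lemma}\label{lem:form}
Let $\theta<\sigma\lambda$ and $\zeta>0$. Let $P$ be the orthogonal projection onto the span $U$ of the eigenvectors of $H$ with $\mu_j\le\theta-\zeta$. There is a symmetric matrix $K_0=PK_0P$ such that
\begin{gather*}
K_0H+HK_0+K_0AK_0=2\theta K_0,\qquad \tfrac12\tr(K_0A)=\sum_{\mu_j\le\theta-\zeta}(\theta-\mu_j),\\
\frac{2\zeta}{B^2}P\preceq K_0\preceq DP,\qquad\text{where } D=\Psi^2\int_0^\infty(1+\Psi Bs)^2e^{-2(\sigma\lambda-\theta)s}\,ds .
\end{gather*}
\end{lemma}

\begin{proof}
If $U=\{\mathbf{0}\}$, take $K_0=0$. Otherwise, put $\bc=\frac1n\sum_i\psi(z_i)\ba_i$. From $r''=\psi\omega$ and $\omega(z_i)\ba_i=\lambda\ws-\nabla g_i(\ws)$, we get
\begin{equation}\label{eq:hess}
H-\theta I=J-\frac1n\sum_i\psi(z_i)\,\ba_i\nabla g_i(\ws)^\top,\qquad J=(\lambda-\theta)I+\lambda\bc\,{\ws}^\top .
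\end{equation}
We have $\ip{\bc}{\ws}\ge\sigma-1$ by \eqref{eq:crit}, and $\lambda\nm{\bc}\nm{\ws}\le\Psi B$. The identity
\[
\exp(-s\lambda\bc\,{\ws}^\top)=I-\lambda\bc\,{\ws}^\top\int_0^se^{-x\lambda\ip{\bc}{\ws}}\,dx
\]
therefore gives $\nm{e^{-sJ}}\le(1+\Psi Bs)e^{-(\sigma\lambda-\theta)s}$ for $s\ge0$.

For $\bv\in U$, let $\bv(s)=e^{s(H-\theta I)}\bv$, so that $\nm{\bv(s)}\le e^{-\zeta s}\nm{\bv}$. Define
\[
W=\int_0^\infty Pe^{s(H-\theta I)}Ae^{s(H-\theta I)}P\,ds .
\]
Then $\bv^\top W\bv=\int_0^\infty\bv(s)^\top A\bv(s)\,ds\le B^2\nm{\bv}^2/(2\zeta)$. By \eqref{eq:hess}, $\bv'(s)=J\bv(s)-\mathbf{f}(s)$, where
\[
\mathbf{f}(s)=\frac1n\sum_i\psi(z_i)\ip{\nabla g_i(\ws)}{\bv(s)}\,\ba_i,\qquad \nm{\mathbf{f}(s)}^2\le\Psi^2\,\bv(s)^\top A\bv(s).
\]
Integrating the derivative of $e^{-sJ}\bv(s)$ gives $\bv=\int_0^\infty e^{-sJ}\mathbf{f}(s)\,ds$. By the Cauchy--Schwarz inequality, $\nm{\bv}^2\le D\,\bv^\top W\bv$.

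So $W$ is invertible on $U$. Let $K_0$ be its inverse on $U$ and zero on $U^\perp$. The two bounds on $W$ give the bounds on $K_0$. Integrating the derivative of the integrand of $W$ gives
\[
(\theta I-H)W+W(\theta I-H)=PAP .
\]
Recall that $H$ commutes with $P$. Multiplying by $K_0$ on both sides gives the first identity. Multiplying on one side and taking traces gives the second. \qed
\end{proof}

The third lemma computes the effect of one update on a Gaussian test function. For a symmetric matrix $K$, write $\D=\w-\ws$ and
\begin{gather*}
V(\w)=\tfrac12\D^\top K\D,\qquad \phi_t(\w)=\exp(-V(\w)/\eta_t),\\
\mathcal{R}=KH+HK+KAK-\nu K .
\end{gather*}

\begin{lemma}\label{lem:step}
For $\w\in\W$ and $t\ge1$,
\[
\log\frac{\E[\phi_t(\w^{(t)})\mid\w^{(t-1)}=\w]}{\phi_{t-1}(\w)}
=\tfrac12\D^\top\mathcal{R}\D-\tfrac{\eta_t}2\tr(KA)+\OO\big(\nm{\D}^3+\eta_t\nm{\D}+\eta_t^2\big),
\]
where the implied constant depends only on $r$, $\lambda$ and an upper bound on $\nm K$.
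\end{lemma}

\begin{proof}
Since $1/\eta_t-1/\eta_{t-1}=\nu$, the left side equals $-\nu V(\w)+\log\E e^{X}$, where
\[
X=\ip{K\D}{\nabla g_i(\w)}-\tfrac{\eta_t}2\nabla g_i(\w)^\top K\nabla g_i(\w)
\]
and $i$ is uniform. The third derivative of $s\mapsto\log\E e^{sX}$ is a third central moment of $X$ under a reweighted law, so its modulus is at most $8\max|X|^3$. As $|X|=\OO(\nm{\D}+\eta_t)$, we get $\log\E e^X=\E X+\frac12\operatorname{Var}X+\OO(\nm{\D}^3+\eta_t^3)$.

Now $\nabla G(\w)=H\D+\OO(\nm{\D}^2)$ and $\nabla g_i(\w)=\nabla g_i(\ws)+\OO(\nm{\D})$. Using also $\nm{\D}\le2R$ and $\eta_t\le1/\lambda$, we obtain
\begin{align*}
\E X&=\D^\top KH\D-\tfrac{\eta_t}2\tr(KA)+\OO(\nm{\D}^3+\eta_t\nm{\D}),\\
\operatorname{Var}X&=\D^\top KAK\D+\OO(\nm{\D}^3+\eta_t\nm{\D}+\eta_t^2).
\end{align*}
Substituting these expansions proves the lemma. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:run}(a)}
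Write $\kappa=\kappa(\ws)$ and $\Lambda=\nu(\kappa+\varepsilon)$. By \eqref{eq:basic}, $\Lambda\le\bar\Lambda:=\Gamma+\nu\varepsilon$. Every constant chosen below is uniform.

\emph{Step 1: the choice of $K$.} Let $\bar\theta=(\sigma\lambda+\nu/2)/2$, so that $\nu/2<\bar\theta<\sigma\lambda\le\lambda$. Choose $\zeta>0$ so small that
\[
\theta:=\frac\nu2+2\zeta\le\bar\theta,\qquad \frac{2\zeta\Gamma}{\lambda-\bar\theta}\le\frac{\nu\varepsilon}6 .
\]
Take $P$, $K_0$ and $D$ from Lemma~\ref{lem:form}. By \eqref{eq:basic}, $P$ has rank at most $\Gamma/(\lambda-\bar\theta)$. Choose $\tau>0$ with $B^2\sqrt{D\tau}\le\zeta$ and $\tau B^2\le\nu\varepsilon/3$. Put $\bar P=I-P$ and $K=K_0+\tau\bar P$. Then $k_-\nm{\D}^2\le V(\w)\le k_+\nm{\D}^2$ for uniform constants $k_\pm>0$, and
\begin{equation}\label{eq:trace}
\tfrac12\tr(KA)\le\nu\kappa+2\zeta\operatorname{rank}P+\tfrac12\tau B^2\le\nu\kappa+\nu\varepsilon/3 .
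\end{equation}
Since $H\bar P\succeq(\nu/2+\zeta)\bar P$, Lemma~\ref{lem:form} gives
\[
KH+HK+KAK\succeq(\nu+2\zeta)K+\tau(K_0A\bar P+\bar PAK_0).
\]
For any vector $\bv$, the cross term satisfies
\[
2\tau|\ip{K_0\bv}{A\bar P\bv}|\le2\tau B^2\sqrt{D\,\bv^\top K_0\bv}\;\nm{\bar P\bv}\le B^2\sqrt{D\tau}\;\bv^\top K\bv .
\]
Hence $\mathcal{R}\succeq\zeta K$.

\emph{Step 2: one update.} Choose $\delta>0$ and $t_1\ge1$ so that the error in Lemma~\ref{lem:step} is at most $\frac\zeta2V(\w)+\frac{\nu\varepsilon}3\eta_t$ whenever $\nm{\D}\le\delta$ and $t>t_1$. Put $y=V(\w)/\eta_{t-1}$, so that $\phi_{t-1}(\w)=e^{-y}$ and $V(\w)\ge\eta_ty$. For such $\w$ and $t$, Lemma~\ref{lem:step}, \eqref{eq:trace} and $e^x\ge1+x$ give
\begin{equation}\label{eq:sub}
\E[\phi_t(\w^{(t)})\mid\w^{(t-1)}=\w]\ge(1-\Lambda\eta_t)e^{-y}+\eta_te^{-y}\Big(\frac{\zeta y}2+\frac{\nu\varepsilon}3\Big).
\end{equation}

\emph{Step 3: truncation.} Let $Y=k_-\delta^2/\eta_{t_1}$, which tends to infinity with $t_1$. Enlarge $t_1$ until
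\[
\zeta Y/4\ge\bar\Lambda,\qquad e^{Y/2}\nu\varepsilon/3\ge\bar\Lambda,\qquad \bar\Lambda\eta_{t_1}\le1/2,
\]
and until Lemma~\ref{lem:steer} applies at time $t_1$ with radius $\delta'=\delta\sqrt{k_-/(2k_+)}$. Define $\chi_t=(\phi_t-e^{-Y})_+$. We claim that for all $\w\in\W$ and $t>t_1$,
\begin{equation}\label{eq:trunc}
\E[\chi_t(\w^{(t)})\mid\w^{(t-1)}=\w]\ge(1-\Lambda\eta_t)\,\chi_{t-1}(\w).
\end{equation}
If $y\ge Y$, the right side is zero. If $y<Y$, then $k_-\nm{\D}^2\le Y\eta_{t-1}\le k_-\delta^2$, so \eqref{eq:sub} applies. Considering $y\ge Y/2$ and $y<Y/2$ separately shows that $e^{-y}(\zeta y/2+\nu\varepsilon/3)\ge\Lambda e^{-Y}$. Subtracting $e^{-Y}$ from both sides of \eqref{eq:sub} now proves \eqref{eq:trunc}.

\emph{Step 4: conclusion.} Within distance $\delta'$ of $\ws$ we have $V/\eta_{t_1}\le Y/2$. So Lemma~\ref{lem:steer} gives
\[
\E\chi_{t_1}(\w^{(t_1)})\ge p_1:=\tfrac12e^{-4\Psi Rt_1}(e^{-Y/2}-e^{-Y})>0 .
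\]
We iterate \eqref{eq:trunc}, and use $\chi_T\le1$, $\eta_t\le1/(\nu t)$ and $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$. For $T>t_1$ this gives
\[
\PP\big(\chi_T(\w^{(T)})>0\big)\ge p_1\prod_{t=t_1+1}^T(1-\Lambda\eta_t)\ge p_1e^{-\bar\Lambda^2/\nu^2}\,T^{-\kappa-\varepsilon}.
\]
On this event, $\nm{\w^{(T)}-\ws}^2\le Y/(k_-\nu T)$. For $T\le t_1$, the event in the theorem is certain once $C\ge4R^2t_1$. \qed

\subsection{Proof of Theorem~\ref{thm:run}(b)}
We combine Lemma~\ref{lem:steer} with the usual local argument (compare \cite{mhkc}). Let $\alpha'=(\alpha+\nu/2)/2$. Choose a uniform $\delta>0$ such that $\nabla^2G\succeq\alpha'I$ within distance $\delta$ of $\ws$. Write $\D_t=\w^{(t)}-\ws$. Whenever $\nm{\D_{t-1}}\le\delta$,
\begin{equation}\label{eq:local}
\E\big[\nm{\D_t}^2\mid\w^{(t-1)}\big]\le(1-2\alpha'\eta_t)\nm{\D_{t-1}}^2+4B^2\eta_t^2 .
\end{equation}
Choose $t_1$ so that $2\alpha'\eta_{t_1}\le1$, $4B^2\sum_{t>t_1}\eta_t^2\le\delta^2/8$, and Lemma~\ref{lem:steer} applies at time $t_1$ with radius $\delta/4$. As before, we may assume $T>t_1$.

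Condition on $\nm{\D_{t_1}}\le\delta/4$, and let $t^\dagger$ be the first $t>t_1$ with $\nm{\D_t}>\delta$. By \eqref{eq:local}, $\E\nm{\D_{\min(T,t^\dagger)}}^2\le\delta^2/4$. Hence $\PP(t^\dagger\le T)\le1/4$.

The numbers $b_t=\E[\nm{\D_t}^2\mathbf{1}_{t^\dagger>t}]$ satisfy $b_t\le(1-2\alpha'\eta_t)b_{t-1}+4B^2\eta_t^2$. Since $(1-\nu\eta_t)\eta_{t-1}=\eta_t$, we have $(1-2\alpha'\eta_t)\eta_{t-1}\le\eta_t-(2\alpha'-\nu)\eta_t^2$. By induction, $b_t\le C_1\eta_t$ with $C_1=\max\{\delta^2/\eta_{t_1},\,4B^2/(2\alpha'-\nu)\}$. By Markov's inequality, $\nm{\D_T}^2\le4C_1\eta_T$ with conditional probability at least $1/2$. We can therefore take $p=\frac14e^{-4\Psi Rt_1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Every cycle starts in $\W$, so Theorem~\ref{thm:run} and Lemma~\ref{lem:steer} apply to it conditionally on the past. By \eqref{eq:basic}, $G(\hat\w)-G(\ws)\le2LR^2$ always holds. We may therefore assume that $T$ exceeds any given uniform constant.

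\emph{(a)} Let $\ws$ be a global minimum, and take $C,p$ from Theorem~\ref{thm:run}(a) with $\varepsilon/2$. By \eqref{eq:kbar}, each cycle ends with a gap of at most $LC/(2T_0)$ with conditional probability at least $pT_0^{-\bar\kappa-\varepsilon/2}$. Since $N\ge T_0^{\bar\kappa+\varepsilon}/2$, the expected gap is at most
\[
\frac{LC}{2T_0}+2LR^2\exp\big(-pT_0^{\varepsilon/2}/2\big)=\OO(1/T_0).
\]

\emph{(b)} We have $\sum_kT_k\le T$, and $T_k\ge T/(4k^2)$ for all $k\le N$ when $T$ is large. Call a cycle successful if the event of Theorem~\ref{thm:run}(b) holds at its end. Cycle $k$ is the first successful one with probability at most $(1-p)^{k-1}$. So
\[
\E[G(\hat\w)]-G(\ws)\le\sum_{k\ge1}(1-p)^{k-1}\frac{2LCk^2}T+2LR^2(1-p)^N=\OO(1/T).
\]

\emph{(c)} We use the following result of Li \cite[Corollary 3.5 and Lemma 4.2]{li}.

\begin{quote}
Let $f_1,\dots,f_n$, $n\ge2$, have $L_1$-Lipschitz gradients on $\mathbb{R}^d$. Let their average be $\mu$-strongly convex, with minimizer $\ws$ and an $L_2$-Lipschitz Hessian. Suppose that the initial distance to $\ws$ and $\max_i\nm{\nabla f_i(\ws)}/(2L_1)$ are at most $D_0$. Run $E$ reshuffled epochs with learning rate $4\log(nE)/(\mu nE)$, where $nE\ge3$ and $E\ge128(L_1/\mu)^2\log(nE)$. Then all iterates stay within $2D_0$ of $\ws$. The expected final squared distance to $\ws$ is at most $C_2\big((nE)^{-2}+n^2(nE)^{-3}\big)\log^4(nE)$, where $C_2$ depends only on $(L_1,L_2,\mu,D_0)$.
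\end{quote}

To apply it, we modify $G$ away from $\ws$. Choose a uniform $\delta>0$ such that $\nabla^2G\succeq\frac\alpha2I$ within distance $\delta$ of $\ws$. Fix a smooth function $h$ that vanishes on $(-\infty,\delta/2]$, with $h''$ nondecreasing and equal to $4$ on $[3\delta/4,\infty)$. Let $\Omega(\w)=h(s)$, where $s=\nm{\w-\ws}$. Each eigenvalue of $\nabla^2\Omega$ is $h''(s)$ or $h'(s)/s$. These numbers lie in $[0,4]$, and they are at least $1$ for $s\ge\delta$. The Lipschitz constant of $\nabla^2\Omega$ depends only on $h$.

Put $f_i=g_i+(\Gamma+\alpha)\Omega$. Since $\nabla^2G\succeq-\Gamma I$ everywhere, the hypotheses above hold for any start within $\delta/4$ of $\ws$, with a uniform $L_2$ and
\[
\mu=\alpha/2,\qquad D_0=\delta/4,\qquad L_1=\max\{L+4(\Gamma+\alpha),\,4B/\delta\}.
\]
From such a start the iterates stay where $\nabla\Omega=\mathbf{0}$, so the runs on $(f_i)$ and on $(g_i)$ coincide.

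Let $m=t_0(r,\lambda,\nu,\delta/4)$ and $p=\frac12e^{-4\Psi Rm}$. For a large uniform $C$, the condition $T\ge Cn\log^3T$ implies the conditions on $E$, as well as $nE\ge T/(4N)$ and $N(m+nE)\le T$. It also makes the learning rate of the epochs at most $1/\lambda$, so all cycles stay in $\W$.

By Lemma~\ref{lem:steer}, except with probability $(1-p)^N=\OO(T^{-2})$, some cycle is within $\delta/4$ of $\ws$ after its first $m$ updates. The epochs of the first such cycle use fresh permutations, so Li's bound applies to them. Together with \eqref{eq:basic} and $N\le2\log^2T$, this proves (c). \qed

\begin{remark}\label{rem:wor}
If $n\ge2m^2e^{4\Psi R}$, the first $m$ indices of each cycle in option C may be drawn without replacement. Under $\QQ$, an index repeats with probability at most $m^2e^{4\Psi R}/(2n)\le1/4$. Without replacement, each sequence of distinct indices has probability at least $n^{-m}$. So Lemma~\ref{lem:steer} holds at time $m$ with $\frac14$ in place of $\frac12$, and the rest of the proof is unchanged.
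\end{remark}

\subsection{Proof of Theorem~\ref{thm:robust}}
Part (a) follows from Theorem~\ref{thm:main}(a), since $|G-G^\circ_\lambda|\le\rho\,r_{\max}$ everywhere.

For (b), write $\ba_i=\xi_i\ba_i^\circ$, where $\ba_i^\circ$ is the clean vector and the independent signs $\xi_i$ have mean $1-2\rho$. The function $\tilde r=r-r(0)$ is odd and $B$-Lipschitz. Hence $G=(1-2\rho)G^\circ_{\lambda'}+Z+2\rho\,r(0)$, where
\[
Z(\w)=\frac1n\sum_i(\xi_i-\E\xi_i)\,\tilde r(\ip{\ba_i^\circ}{\w}).
\]
Let $\w^\circ$ minimize $G^\circ_{\lambda'}$. Since $\hat\w\in\W$,
\[
(1-2\rho)\big(G^\circ_{\lambda'}(\hat\w)-G^\circ_{\lambda'}(\w^\circ)\big)\le G(\hat\w)-\min G+Z(\w^\circ)+\sup_{\W}(-Z).
\]
Conditionally on the labels, the expectation of $G(\hat\w)-\min G$ is at most $\epsilon_T$. Also, $\E Z(\w^\circ)=0$. Finally, symmetrization, the contraction lemma and the Rademacher bound $R/\sqrt n$ for linear functions of norm at most $R$ \cite[Chapter 26]{book} give $\E\sup_\W(-Z)\le2BR/\sqrt n$. \qed

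\subsection{Proof of Theorem~\ref{thm:sharp}}
\emph{(a)} Here constants may depend on the dataset. Let $0<\varepsilon<\kappa=\kappa(\ws)$. Choose $\theta\in(\max_j\mu_j,\nu/2)$ with $\sum_j(\theta-\mu_j)\ge\nu(\kappa-\varepsilon/2)$. Lemma~\ref{lem:form} with $\zeta=\theta-\max_j\mu_j$ gives a positive definite matrix $K=K_0$ with
\[
\mathcal{R}=-(\nu-2\theta)K,\qquad \tfrac12\tr(KA)\ge\nu(\kappa-\varepsilon/2).
\]
For small $\delta$ and large $t$, the logarithm in Lemma~\ref{lem:step} is therefore at most $-\nu(\kappa-\varepsilon)\eta_t$ whenever $\nm{\D}\le\delta$. If $\nm{\D}>\delta$ and $t$ is large, the next iterate is at distance at least $\delta/2$ from $\ws$. There $\phi_t\le e^{-c_1t}$ for some $c_1>0$. So, for large $t$,
\[
\E\phi_t(\w^{(t)})\le e^{-\nu(\kappa-\varepsilon)\eta_t}\,\E\phi_{t-1}(\w^{(t-1)})+e^{-c_1t}.
\]
Since $\nu\sum_{t\le T}\eta_t=\log T+\OO(1)$, this gives $\E\phi_T(\w^{(T)})=\OO(T^{-\kappa+\varepsilon})$. On the event $\nm{\w^{(T)}-\ws}^2\le C/T$, the value of $\phi_T$ is bounded below by a positive constant. Markov's inequality finishes the proof.

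\emph{(b)} We build a one-dimensional problem with small curvature at its minimum, and then take orthogonal copies of it.

For both losses, all derivatives are bounded and $r''$ vanishes at $\pm\infty$. Moreover, $r''$ attains its minimum $-\Gamma<0$ at a single point $z_0$, and $r^{(4)}(z_0)>0$. Indeed, up to a positive factor and a smooth change of variable, $r''$ is $x(1-x)(2x-1)$ on $(0,1)$ for Smooth Ramp Loss, and $(x^2-x)e^{-x}$ on $(0,\infty)$ for Reversed Gompertz Loss.

Let $\varrho=\nu/(4\lambda)\in(0,\frac12)$ and $\bar b=(1+B+2\Gamma|z_0|)/\omega(0)$. For an integer $k\ge\bar b$ and $|b|\le\bar b$, put
\[
h_b(u)=k\,r(bu/k)+r(-u).
\]
As $k\to\infty$, $h_b''$ tends to $r''(-\,\cdot)$ in $C^2(\mathbb{R})$, uniformly in $b$. So for large $k$, $h_b''$ has a unique global minimizer $u_b$, which is continuous in $b$. Also, $u_b\to-z_0$ and $h_b''(u_b)\to-\Gamma$, uniformly in $b$. Set
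\[
\ell_b=-\frac{h_b''(u_b)}{1-\varrho},\qquad F_b(u)=h_b(u)+\frac{\ell_b}2u^2 .
\]
Then $\min F_b''=F_b''(u_b)=\varrho\ell_b$. Uniformly in $b$ and $\varrho$,
\[
F_b'(u_b)\to-b\,\omega(0)+\omega(z_0)-\frac{\Gamma z_0}{1-\varrho}.
\]
This limit is at most $-1$ for $b=\bar b$ and at least $1$ for $b=-\bar b$. Fix $k$, depending only on $r$, so large that $F_b'(u_b)$ has these two signs and $\ell_b\ge\Gamma/2$. By continuity, some $b$ satisfies $F_b'(u_b)=0$.

Put $c=\Gamma/(16(k+1))$ and let $\lambda\le c$. Set
\[
d=\Big\lfloor\frac{\ell_b}{(k+1)\lambda}\Big\rfloor\ge\frac{4c}\lambda,\qquad n=d(k+1),\qquad \varsigma=\sqrt{n\lambda/\ell_b}\le1 .
\]
For each standard basis vector $\mathbf{e}_j$ of $\mathbb{R}^d$, take $k$ instances with $\ba=\varsigma(b/k)\mathbf{e}_j$ and one instance with $\ba=-\varsigma\mathbf{e}_j$. Then $G(\w)=\frac1n\sum_jF_b(\varsigma w_j)$. This function is $\frac\nu4$-strongly convex, and its Hessian at the minimizer $\ws$ is $\frac\nu4I$. Hence $\kappa(\ws)=d/4\ge c/\lambda$. A gap of at most $C/T$ forces $\nm{\w^{(T)}-\ws}^2\le8C/(\nu T)$, so part (a) applies. \qed

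\end{document}
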